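\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Mat}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\title{A 38-Addition Lower Bound for Rank-23 Schemes for General $3\times3$ Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every rank-$23$ scheme for general $3\times3$ matrix multiplication needs at least $38$ additions in the three-stage bilinear straight-line model: at least $8$ for each input matrix and at least $22$ for the output. The bound holds over every field, even when multiplications by constants and invertible changes of basis are free. It covers all schemes, whereas the recent optimality results for this problem cover individual schemes or the classes of a finite catalogue. The proof requires no computer search. We do not lower the best known upper bounds, which remain $55$ additions in ordinary coordinates and $51$ in alternative bases.
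\end{abstract}

\noindent\textbf{Keywords.} Fast matrix multiplication; additive complexity; lower bounds; substitution method.

\section{Introduction}

A fast matrix multiplication scheme pays in additions for the products it saves. For the seven-product schemes introduced by Strassen \cite{Strassen}, the price is known: $15$ additions are necessary and sufficient in ordinary coordinates \cite{Probert,Bshouty}, and $12$ when changes of basis are free \cite{KS}. For $3\times3$ matrices, Laderman's $23$ products \cite{Laderman} have not been improved, and a recent preprint shows that they are optimal over $\mathbb F_2$ \cite{Tomar}. The number of additions at rank $23$ has fallen from $60$ through $59$ and $58$ \cite{Stapleton,MWS,Perminov} to Sun's $56$ \cite{Sun}, and then to $55$ \cite{Sidebottom55,KI}. In alternative bases it has reached $52$ \cite{Nielsen} and $51$ \cite{SP,Sidebottom51}.

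Sun left open how few additions a rank-$23$ scheme can have. Sidebottom's exhaustive computations \cite{Sidebottom55,Sidebottom51} show that $55$ and $51$ are optimal within the catalogue of Heule, Kauers and Seidl \cite{HKS}, but they do not constrain schemes outside it. He also gives the bound $d_U+d_V+d_W-13$, where $d_U,d_V,d_W$ are the numbers of distinct factors of a given scheme, and asks for a better structural lower bound \cite{Sidebottom51}. This paper proves a bound that requires no information about the scheme.

\begin{theorem}\label{thm:main}
Over any field, in the model of Section~\ref{sec:model}, every rank-$23$ scheme for $3\times3$ matrix multiplication uses at least $8$ additions on the left input, at least $8$ on the right input, and at least $22$ on the output. It therefore uses at least $38$ additions, in any choice of bases.
\end{theorem}

To our knowledge, this is the strongest lower bound that applies to all rank-$23$ schemes. Section~\ref{sec:method} outlines the argument, Section~\ref{sec:bound} gives the proof, and Section~\ref{sec:other} records its consequences for ranks $24$ to $26$.

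The result falls short of improving the record construction: we neither give a $54$-addition scheme nor rule one out. It places the optimum between $38$ and $55$ in ordinary coordinates, and between $38$ and $51$ in alternative bases. It does not cover non-bilinear algorithms that use commutativity, or free encodings of a matrix by more than nine coordinates.

\section{Model and notation}
\label{sec:model}

Let $K$ be a field and $\Mat=K^{3\times3}$. A rank-$R$ scheme consists of nonzero linear forms $U_r,V_r$ on $\Mat$ and nonzero matrices $W_r$ such that
\begin{equation}\label{eq:scheme}
 AB=\sum_{r=0}^{R-1}U_r(A)V_r(B)\,W_r
\end{equation}
for all $A,B\in\Mat$. Equivalently,
\begin{equation}\label{eq:trace}
 \tr(ABC)=\sum_{r=0}^{R-1}U_r(A)\,V_r(B)\,\tr(W_rC).
\end{equation}

An implementation has three linear straight-line programs. The left program starts from any nine linearly independent forms in $A$ and computes every $U_r(A)$. The right program does the same for $B$ and the $V_r$. The output program starts from the products $M_r=U_r(A)V_r(B)$, treated as independent inputs, and computes the nine coordinates of $\sum_r M_rW_r$ in any basis of $\Mat$.

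A gate computes $\lambda x+\mu y$, where $x,y$ are available and $\lambda,\mu\in K$, and counts as one addition. Copies and constant multiples are free. This model contains the signed-addition model of \cite{Sun}, by viewing integer coefficients as rational numbers, and the alternative-basis model of \cite{KS}. Extending $K$ preserves schemes and programs, so we assume throughout that $K$ is infinite.

For a subspace $S\subseteq\Mat$, let $\rho(S)$ be the least number of products in an identity \eqref{eq:scheme} that is required to hold only for $A\in S$ and $B\in\Mat$. Since $\tr(ABC)=\tr(A^TC^TB^T)$, we have $\rho(S^T)=\rho(S)$. Let $n(S)$ be the dimension of the span of all rows of all matrices in $S$, and put
\[
 N(S)=\{B\in\Mat: AB=0\text{ for all }A\in S\}.
\]
Then $\dim N(S)=9-3n(S)$ and $\dim S\le n(S)\,n(S^T)$.

A \emph{block} is the four-dimensional space of matrices whose columns lie in a given plane of $K^3$ and whose rows lie in a given plane of $K^3$. In suitable coordinates it is the upper left $2\times2$ corner. Alekseyev \cite{Alekseyev} proved that multiplying a $2\times2$ matrix by a $2\times3$ matrix has rank $11$ over every field. Hence
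\begin{equation}\label{eq:eleven}
 \rho(S)=11\qquad\text{for every block }S.
\end{equation}

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}p{0.42\linewidth}lcc@{}}
\toprule
Source & Scope & Ordinary & Alternative bases\\
\midrule
Sun \cite{Sun} & construction & $56$ & \\
Sidebottom \cite{Sidebottom55}; Karunaratne--Idamekorala \cite{KI} & construction & $55$ & \\
Nielsen \cite{Nielsen} & construction & & $52$\\
Stapleton--Perminov \cite{SP}; Sidebottom \cite{Sidebottom51} & construction & & $51$\\
\midrule
Sidebottom \cite{Sidebottom55,Sidebottom51} & catalogue of \cite{HKS} & $\ge55$ & $\ge51$\\
This paper & all schemes & $\ge38$ & $\ge38$\\
\bottomrule
\end{tabular}
\caption{Upper and lower bounds on the number of additions at rank $23$. The last column excludes the cost of changing basis.}
\label{tab:comparison}
\end{table}

\section{Proof method}
\label{sec:method}

We set some of the quantities in the left program to zero. This restricts $A$ to a subspace $S$ and removes every product whose left factor vanishes, and at least $\rho(S)$ products must survive. We first bound $\rho(S)$ in small dimensions. A short program must use some factors repeatedly, which strengthens the count in higher dimensions. These counts force a program with at most seven gates to consist of a tree and one isolated input. Cutting the tree at its center then gives a contradiction.

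The elimination of products in Lemmas~\ref{lem:eliminate} and~\ref{lem:extra} is the classical substitution method, in the form used by Hopcroft and Kerr \cite{HK} and by Alder and Strassen \cite{AS}. The maximal-rank step in Lemma~\ref{lem:extra} goes back to Flanders \cite{Flanders}. Bounds for restricted left operands also underlie the computer-assisted rank bounds in \cite{Wang,Tomar}. The use of symmetry and transposition to pass between the three programs is standard \cite{Probert,KKB}. Our contribution is to combine such rank bounds with the graph of the program.

\section{The 38-addition lower bound}
\label{sec:bound}

\subsection{Restricted left operands}

\begin{lemma}\label{lem:eliminate}
Let $S'\subseteq S$ be subspaces of $\Mat$, and suppose that \eqref{eq:scheme} holds for $A\in S$. There are a set $I$ of $3(n(S)-n(S'))$ indices and a subspace $\cB\subseteq\Mat$ such that $V_r$ vanishes on $\cB$ for every $r\in I$, and $\cB+N(S')=\Mat$. Consequently,
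\begin{equation}\label{eq:eliminate}
 \rho(S)\ge\rho(S')+3\bigl(n(S)-n(S')\bigr),
 \qquad\text{and in particular}\qquad \rho(S)\ge3n(S).
\end{equation}
\end{lemma}

\begin{proof}
A matrix at which all the $V_r$ vanish lies in $N(S)$. The restrictions of the $V_r$ to $N(S')$ therefore span a space of dimension at least
\[
 \dim N(S')-\dim N(S)=3\bigl(n(S)-n(S')\bigr).
\]
Choose that many forms with independent restrictions. Let $I$ be their index set and $\cB$ their common kernel in $\Mat$. For every $B\in\Mat$ there is $B'\in N(S')$ with $V_r(B')=V_r(B)$ for all $r\in I$. Thus $\cB+N(S')=\Mat$.

Choose a linear map $\pi:\Mat\to\cB$ with $B-\pi(B)\in N(S')$ for all $B$. For $A\in S'$,
\[
 AB=A\,\pi(B)=\sum_{r\notin I}U_r(A)\,V_r(\pi(B))\,W_r .
\]
This gives the first inequality. The second is the case $S'=0$.
\end{proof}

\begin{lemma}\label{lem:extra}
If $\dim S>n(S)$, then $\rho(S)\ge3n(S)+3$.
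\end{lemma}

\begin{proof}
Choose a row vector $x$ for which $xS=\{xA:A\in S\}$ has the largest possible dimension $p$. Since $p\le n(S)<\dim S$, there is a nonzero $A_0\in S$ with $xA_0=0$. Choose a row vector $y$ with $yA_0\ne0$.

We claim that $yA_0\in xS$. Take $A_1,\dots,A_p\in S$ such that the $xA_i$ form a basis of $xS$. If the claim fails, the vectors
\[
 yA_0,\quad (x+ty)A_1,\quad\dots,\quad(x+ty)A_p
\]
are independent at $t=0$, and hence for all but finitely many $t\in K$. For $t\ne0$ they all lie in $(x+ty)S$, because $(x+ty)A_0=t\,yA_0$. This contradicts the choice of $x$. So there is $A'\in S$ with $xA'=yA_0$.

Apply Lemma~\ref{lem:eliminate} to an identity of length $\rho(S)$, with $S'=KA_0$, and put $h=n(S')$. Then $A_0\cB=A_0\Mat$, a space of dimension $3h$. The span $E$ of the $W_r$ with $r\notin I$ contains $AB$ for all $A\in S$ and $B\in\cB$. Consider the map $E\to K^3$ given by $C\mapsto xC$. Its kernel contains $A_0\cB$, and its image contains
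\[
 xA'\cB=yA_0\cB=yA_0\Mat=K^3 .
\]
Hence $\dim E\ge3h+3$, and
$\rho(S)\ge|I|+\dim E\ge3(n(S)-h)+3h+3$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $S$ be a subspace of $\Mat$.
\begin{enumerate}
\item[(a)] If $\dim S\le3$, then $\rho(S)\ge3\dim S$.
\item[(b)] If $\dim S=4$ and $S$ is not a block, then $\rho(S)\ge12$.
\item[(c)] If $S$ properly contains a block, then $\rho(S)\ge14$.
\item[(d)] Any two blocks have a nonzero matrix in common.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $k=\dim S$. If $n(S)\ge k$, use \eqref{eq:eliminate}. If $n(S)=k-1$, use Lemma~\ref{lem:extra}. The only other case is $k=3$ and $n(S)=1$. Then $n(S^T)=3$, and \eqref{eq:eliminate} applies to $S^T$.

In (b) and (c), the space $S$ is not contained in a block, so $n(S)=3$ or $n(S^T)=3$. Transposition maps blocks to blocks, so we may assume $n(S)=3$. Now (b) follows from Lemma~\ref{lem:extra}. Part (c) follows from \eqref{eq:eleven} and \eqref{eq:eliminate}, with $S'$ the given block.

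For (d), two planes in $K^3$ share a nonzero vector. Take such a vector $u$ for the two column planes and such a vector $v$ for the two row planes. Both blocks contain $uv^T$.
\end{proof}

\subsection{Programs with at most seven gates}

Fix a scheme of any rank $R$, and suppose that its left program has at most seven gates. A gate with a zero coefficient, or with the same operand twice, produces a constant multiple of an earlier quantity and can be removed. We assume that no such gate remains.

The nine inputs and the results of the gates are called \emph{wires}. There are at most $16$ of them, and each carries a linear form in $A$. Each gate imposes a linear equation, with nonzero coefficients, on three different wires. Because the inputs form a basis, the matrices $A$ correspond exactly to the assignments of values to wires that satisfy these equations.

Attach each product $M_r$ to one wire of which $U_r$ is a constant multiple. The \emph{weight} of a set of wires is the number of products attached to it. A \emph{section} is a subspace of $\Mat$ defined by the vanishing of a set of wires. For a section $S$, let $w(S)$ be the weight of the set of wires that do not vanish identically on $S$. Only the products attached to these wires contribute when $A\in S$, so $w(S)\ge\rho(S)$.

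\begin{lemma}\label{lem:weights}
If the left program has at most seven gates, every section $S$ of dimension at least $k$ satisfies $w(S)\ge f(k)$, where
\[
\begin{array}{c|cccccccc}
 k&1&2&3&4&5&6&7&8\\ \hline
 f(k)&3&6&9&11&14&16&18&20\\
 3k-f(k)&0&0&0&1&1&2&3&4
\end{array}
\]
A section of dimension at least $4$ with $w(S)\le11$ is a block.
\end{lemma}

\begin{proof}
Suppose that a wire of weight $m$ does not vanish identically on $S$. Its kernel in $S$ is a section $S'$ of dimension $\dim S-1$, and
\begin{equation}\label{eq:step}
 w(S)\ge w(S')+m.
\end{equation}
It therefore suffices to prove the table for $\dim S=k$. The cases $k\le4$ follow from Lemma~\ref{lem:small} and \eqref{eq:eleven}.

We can always take $m\ge1$ in \eqref{eq:step}, since $w(S)\ge\rho(S)>0$. At least $9-k$ wires vanish on $S$, so at most $k+7$ do not. Hence we can take $m\ge2$ whenever $w(S)>k+7$.

Let $k=5$. If $S$ contains a block, Lemma~\ref{lem:small}(c) applies. Otherwise every $S'$ in \eqref{eq:step} has $w(S')\ge12$ by Lemma~\ref{lem:small}(b). Taking $m\ge1$ gives $w(S)\ge13>k+7$. We may then take $m\ge2$, which gives $w(S)\ge14$.

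For $k=6,7,8$ in turn, taking $m\ge1$ gives $w(S)\ge15,17,19$, respectively. Each value exceeds $k+7$, so taking $m\ge2$ gives $w(S)\ge16,18,20$.

The last assertion follows from $f(5)=14$ and Lemma~\ref{lem:small}(b).
\end{proof}

The \emph{graph} of the program has one vertex for each wire and one for each gate. Each gate is joined to its two operands and its result. A connected component with $k$ inputs and $g$ gates has $k\ge1$, and it has $k+2g$ vertices and $3g$ edges. Therefore
\begin{equation}\label{eq:connected}
 g\ge k-1,\qquad\text{with equality exactly when the component is a tree.}
\end{equation}
In particular $k\le8$.

Every wire is a linear combination of the inputs in its own component. Setting all wires outside a component to zero thus defines a section of dimension $k$, and the component has weight at least $f(k)$. If the components have $k_1,k_2,\dots$ inputs, then $\sum_i k_i=9$ and $R\ge\sum_i f(k_i)$. Equivalently,
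\begin{equation}\label{eq:deficit}
 \sum_i\bigl(3k_i-f(k_i)\bigr)\ge27-R .
\end{equation}

\begin{proposition}\label{prop:left}
The left program of a rank-$23$ scheme has at least eight gates.
\end{proposition}

\begin{proof}
Suppose that it has at most seven. If every $k_i$ is at most $7$, the table shows that the left side of \eqref{eq:deficit} is at most $3$, whereas the right side is $4$. So some component $\Gamma$ has eight inputs. By \eqref{eq:connected}, it is a tree with exactly seven gates, and the ninth input is isolated. The two components have weights at least $20$ and $3$. Hence $\Gamma$ has weight exactly $20$.

A \emph{piece} is a connected subgraph of $\Gamma$ that contains all three wires of each of its gates. A single wire counts as a piece. Starting from one wire, we can build a piece by adding one gate at a time. Each step brings two new wires and increases the dimension of their span by at most one, because of the gate equation. A piece with $j$ gates therefore has $2j+1$ wires, whose forms span a space of dimension at most $j+1$.

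For a piece $P$ with $j\le3$ gates, let $S_P$ be the section on which the wires of $P$ and the isolated input vanish. Then $\dim S_P\ge7-j$, and Lemma~\ref{lem:weights} gives
\[
 f(7-j)\le w(S_P)\le20-\operatorname{weight}(P).
\]
Thus
\begin{equation}\label{eq:pieces}
 \operatorname{weight}(P)\le 2,\ 4,\ 6,\ 9
 \qquad\text{for } j=0,\ 1,\ 2,\ 3,\text{ respectively.}
\end{equation}
Moreover, if $j=3$ and $P$ has weight $9$, then $w(S_P)\le11$, so $S_P$ is a block.

The tree $\Gamma$ has a vertex $c$ whose removal leaves components with at most three gates each. To find it, start anywhere, and step into a component with at least four gates for as long as one exists. There are only seven gates, so this walk never reverses an edge and must stop.

Suppose first that $c$ is a wire. A component of $\Gamma-c$ with $j$ gates becomes a piece when $c$ is added, so it has $2j$ wires. Set all other wires of the program to zero. The remaining $2j$ values are subject to only $j$ equations, so this defines a section of dimension at least $j$. Since $j\le3$, the component has weight at least $3j$. Summing over the components shows that $\Gamma$ has weight at least $21$, a contradiction.

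Suppose next that $c$ is a gate. Then $\Gamma-c$ consists of three pieces, which partition the wires of $\Gamma$ and contain six gates in total. By \eqref{eq:pieces}, the possibilities are as follows:
\[
\begin{array}{c|c}
 \text{numbers of gates}&\text{upper bound on the weight of }\Gamma\\ \hline
 (2,2,2)&6+6+6=18\\
 (3,2,1)&9+6+4=19\\
 (3,3,0)&9+9+2=20
\end{array}
\]
Only the last case can occur, and both three-gate pieces $P,Q$ must have weight $9$. Hence $S_P$ and $S_Q$ are blocks.

Let $A\in S_P\cap S_Q$. The isolated input and all wires of $P$ and $Q$ vanish at $A$. These include two of the three wires of $c$, so the third vanishes as well. That wire is the whole of the remaining piece. Thus every wire vanishes, and $A=0$. This contradicts Lemma~\ref{lem:small}(d).
\end{proof}

\subsection{The right input and the output}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\tr(ABC)=\tr(BCA)=\tr(CAB)$, each of the three families of forms in \eqref{eq:trace} is the family of left factors of a scheme of the same rank. By Proposition~\ref{prop:left}, computing any one family from any basis takes at least eight gates. This proves the two input bounds.

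For the output we use the transposition principle \cite{KKB}, and include the count for a general rank $R$. Delete unused gates from the output program, and let $L$ gates remain. Write $\sum_rM_rW_r=\sum_{t=0}^8o_tE_t$, where the $E_t$ are the chosen basis and the $o_t$ are the outputs. The forms $z_t=\tr(E_tC)$ are linearly independent, and
\[
 \sum_{t=0}^8 z_to_t=\sum_{r=0}^{R-1}M_r\tr(W_rC).
\]
The program has $R+L$ wires. They have $2L+9$ uses in total, as operands or outputs. Every wire has at least one use; for the inputs this holds because $W_r\ne0$.

Process the wires in reverse order, assigning to each a linear form in the $z_t$ with one summand per use. A use in a gate contributes its coefficient times the form assigned to the result of that gate. A use as the output $o_t$ contributes its coefficient times $z_t$. The form assigned to $M_r$ is then the coefficient of $M_r$ in $\sum_t z_to_t$, namely $\tr(W_rC)$. A wire with $u$ uses costs $u-1$ additions, so this program has
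\begin{equation}\label{eq:transpose}
 (2L+9)-(R+L)=L-(R-9)
\end{equation}
gates. For $R=23$ we obtain $L-14\ge8$. The total cost is therefore at least $8+8+22=38$.
\end{proof}

\section{Bounds for ranks 24 to 26}
\label{sec:other}

The count of components also applies to schemes that save fewer products.

\begin{corollary}
Over any field, in the model of Section~\ref{sec:model}, schemes of rank $24$, $25$ and $26$ need at least $33$, $31$ and $26$ additions, respectively.
\end{corollary}

\begin{proof}
We show that the left program has at least $g_R=6,5,3$ gates for $R=24,25,26$, respectively. We may assume that it has at most seven, so that \eqref{eq:deficit} applies. For $R=24$, some component has at least seven inputs. For $R=25$, either one component has at least six inputs or two have at least four each. For $R=26$, some component has at least four inputs. In each case \eqref{eq:connected} gives the claim. By cyclic symmetry and \eqref{eq:transpose}, the total cost is at least $3g_R+R-9$.
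\end{proof}

\section{Reproducibility}

The only result used without proof is Alekseyev's theorem, stated in \eqref{eq:eleven}. The numerical steps are the table in Lemma~\ref{lem:weights}, the partitions of $9$ in \eqref{eq:deficit}, and the three cases in Proposition~\ref{prop:left}. All can be checked by hand. The constructions and catalogue computations in Table~\ref{tab:comparison} serve only for comparison.

\end{document}
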